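# Resource Graphs and the Feasible Sets of Single Leader Multi-Follower Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a single leader multi-follower game whose followers have strictly convex criteria and interact only by sharing limited resources. We ask what the bipartite graph of followers and resources determines about their equilibria. We first show that forests are exactly the graphs on which the equilibria are always the Pareto optima. On a forest the followers can be replaced, with no change in the optimal value, by one follower whose weights are chosen by the leader, and one joint Slater condition validates the KKT reformulation. We then determine, for every other graph $G$, the highest degree in which the equilibrium set can have nonzero cohomology. It is an explicit number $\delta(G)$, independent of the dimensions of the followers' decisions, and it becomes $\delta(G)+d$ for the feasible set of a leader with $d$ variables. The bound is attained with linear constraints and strongly convex polynomial criteria. We deduce a lower bound on the size of single-follower reformulations, and show by examples that strict convexity and additivity of the shared constraints are needed.

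**Keywords:** Single leader multi-follower game; Shared constraints; KKT reformulation; Pareto optimality; Equilibrium set

## 1 Introduction

Let $F$ be a set of $n$ followers and $J$ a finite set of resources. The *resource graph* $G$ is a bipartite graph on $F\cup J$ without isolated vertices. We write $N(f)$ for the resources available to the follower $f$, and $N(j)$ for the users of the resource $j$. The leader chooses $x$ in a nonempty compact convex set $X\subset\mathbb R^d$. A follower $f$ chooses $y^f\in Y^f(x)$, has the criterion $\theta^f(x,y^f)$, and consumes the amount $g^f_j(x,y^f)$ of each $j\in N(f)$. The jointly feasible decisions form the set

$$K(x):=\Big\{y\in\prod_{f\in F}Y^f(x)\ \Big|\ s_j(x,y):=b_j(x)-\sum_{f\in N(j)}g^f_j(x,y^f)\ge0\quad(\forall j\in J)\Big\}.$$

The followers play a generalized Nash game in the sense of Rosen [16]. A vector $y\in K(x)$ belongs to the equilibrium set $\mathrm{RGNEP}(x)$ if each $y^f$ solves

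$$\min_{v}\ \theta^f(x,v)\quad\text{s.t.}\quad (v,y^{-f})\in K(x).\tag{1}$$

For a continuous criterion $\theta^\ell$ of the leader, the optimistic *single leader multi-follower game* (SLMFG) is

$$\min_{x,y}\ \theta^\ell(x,y)\quad\text{s.t.}\quad (x,y)\in\Gamma:=\{(x,y)\mid x\in X,\ y\in \mathrm{RGNEP}(x)\}.\tag{2}$$

We call these data a *game on $G$* if the following hold for all $x\in X$ and $f\in F$, where $g^f:=(g^f_j)_{j\in N(f)}$.

- **(A1)** The set $Y^f(x)$ is compact and convex, and $K(x)\neq\emptyset$. The function $\theta^f(x,\cdot)$ is continuous and strictly convex, and each $g^f_j(x,\cdot)$ is continuous and convex.
- **(A2)** The map $\rho\mapsto\{v\in Y^f(x)\mid g^f(x,v)\le\rho\}$ is lower semicontinuous on the set $\Delta^f(x)$ where it is nonempty.

Assumption (A2) holds for polytopes with affine consumption. More generally, it holds when $Y^f(x)$ is given by finitely many inequalities and all constraint functions are convex and real analytic on the whole space [3, Section 3.2].

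Two single-follower or single-level models will be compared with (2). The first merges the followers and lets the leader choose their weights:

$$\min_{x,w,y}\ \theta^\ell(x,y)\quad\text{s.t.}\quad x\in X,\quad w\in(0,\infty)^F,\quad y\in\operatorname*{argmin}_{v\in K(x)}\sum_{f\in F}w_f\theta^f(x,v^f).\tag{3}$$

For the second, suppose that $Y^f(x)=\{v\mid c^f(x,v)\le0\}$ and that all the followers' functions are convex and differentiable in their own variables. The *KKT reformulation* minimizes $\theta^\ell$ over $(x,y,\lambda,\mu)$ subject to $x\in X$ and, for each $f\in F$,

$$\begin{gathered}\nabla_{y^f}\theta^f+\sum_i\mu^f_i\nabla_{y^f}c^f_i+\sum_{j\in N(f)}\lambda^f_j\nabla_{y^f}g^f_j=0,\\ 0\le\mu^f\perp -c^f\ge0,\qquad 0\le\lambda^f_j\perp s_j\ge0\quad(\forall j\in N(f)).\end{gathered}\tag{4}$$

The *joint Slater condition* requires, for each $x\in X$, one vector $y$ that satisfies all private and shared inequalities strictly.

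Dempe and Dutta [8] compared a bilevel program with its KKT reformulation, and Chaipunya, Thirumulanathan and Dutta [5] extended the comparison to several followers. Section 3 of [5] singles out followers with independent criteria and jointly convex shared constraints. It asserts that their equilibria are exactly the minimizers of $\sum_f\theta^f$ over $K(x)$. Only the inclusion of the minimizers among the equilibria is valid. If two followers minimize $(y^f-1)^2$ over $[0,1]$ subject to $y^1+y^2\le1$, then every point with $y^1+y^2=1$ is an equilibrium. Such multiplicity is well known [10]. It leaves open when these followers can be merged in some other way, and how far their equilibrium set can be from the solution set of a convex program.

Earlier work on the full equilibrium set does not answer these questions. Nabetani, Tseng and Fukushima [14] parametrize it by prices or by allocations of the resources, and relate it to Rosen's normalized equilibria for one shared constraint. Dorsch, Jongen and Shikhman [9] describe its generic local structure, and Kulkarni [13] studies its efficiency. When criteria interact, Nash equilibrium sets can be arbitrarily complicated [7]. Recently, Aussel, Salas and Schmidt [2] reduced every optimistic SLMFG to a bilevel program by copying the followers' variables and adding a coupling constraint. We know of no earlier result that determines the possible global topology of the equilibrium set from the pattern of sharing.

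The aim of this paper is to answer both questions for every graph. For $U\subset F$, let

$$I(U):=\{j\in J\mid N(j)\subset U\}$$

be the resources used only within $U$, and let $G_U$ be the subgraph induced on $U\cup I(U)$. Call a nonempty set $U$ *cyclic* if every connected component of $G_U$ contains a cycle. Such a set exists exactly when $G$ is not a forest, and we then put

$$\delta(U):=\sum_{f\in U}\big(|N(f)|-1\big)-|I(U)|,\qquad \delta(G):=\max_{U\text{ cyclic}}\delta(U).\tag{5}$$

In Section 2 we show that (3) and (4) are valid for all games on $G$ precisely when $G$ is a forest. Section 3 contains the main result, Theorems 7 and 9. For every other graph, $\delta(G)$ is exactly the highest degree in which $\mathrm{RGNEP}(x)$ can have nonzero reduced cohomology.

## 2 Reformulations when the resource graph is a forest

We omit $x$ from the notation while it is fixed. The set $\Delta^f=g^f(Y^f)+\mathbb R_+^{N(f)}$ is closed and convex. For $\rho\in\Delta^f$, define the *response*

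$$R^f(\rho):=\operatorname{argmin}\{\theta^f(v)\mid v\in Y^f,\ g^f(v)\le\rho\}.$$

By (A1), (A2) and Berge's maximum theorem, $R^f$ is single-valued and continuous.

Section 3 will need equilibria of subsets of the followers, so we introduce them now. For nonempty $U\subset F$, let $K_U$ consist of the vectors $y\in\prod_{f\in U}Y^f$ with $s_j(y)\ge0$ for all $j\in I(U)$. Put $s^U_j:=s_j$ for $j\in I(U)$ and $s^U_j:=0$ otherwise, and set

$$E_U:=\big\{y\in K_U\ \big|\ y^f=R^f\big(g^f(y^f)+s^U(y)|_{N(f)}\big)\quad(\forall f\in U)\big\}.$$

Thus a member of $U$ may take the leftover of a resource in $I(U)$, but may not increase his use of any other resource. The set $E_U$ is compact, and $E_F=\mathrm{RGNEP}(x)$. If $C_1,\dots,C_m$ are the follower sets of the components of $G_U$, then these components are the graphs $G_{C_i}$, and

$$E_U=E_{C_1}\times\dots\times E_{C_m},\qquad \delta(U)=\delta(C_1)+\dots+\delta(C_m).\tag{6}$$

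Let $\Phi_U(y)$ be the vector formed by the criteria $\theta^f(y^f)$ for $f\in U$ and the consumptions $g^f_j(y^f)$ for $f\in U$, $j\in N(f)\setminus I(U)$. The walk in the next proof is a convex analogue of the circular wait condition for deadlocks [6]. The contractibility of efficient sets of convex sets is due to Peleg [15], and we include the short argument.

**Lemma 1.** *If $G_U$ is a forest, then $E_U$ is the set of Pareto minimizers of $\Phi_U$ over $K_U$, and it is nonempty and contractible. Moreover,*

$$y\in E_U,\quad y'\in K_U,\quad \Phi_U(y')\le\Phi_U(y)\quad\Longrightarrow\quad y'=y.\tag{7}$$

*Proof.* A profitable deviation of one follower is a Pareto improvement, so every Pareto minimizer lies in $E_U$. The converse follows from (7), which we now prove.

Suppose that (7) fails, and call $f$ a *mover* if $y'^f\ne y^f$. After replacing $y'$ by $(y+y')/2$, strict convexity gives $\theta^f(y'^f)<\theta^f(y^f)$ for every mover. No small step from $y^f$ towards $y'^f$ can be feasible for a mover $f$. Hence there is $j\in N(f)$ with

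$$s^U_j(y)=0\quad\text{and}\quad g^f_j(y'^f)>g^f_j(y^f).$$

Since $\Phi_U(y')\le\Phi_U(y)$, we have $j\in I(U)$. Since $s_j(y')\ge0$, another user $h$ of $j$ has $g^h_j(y'^h)<g^h_j(y^h)$. This $h$ is a mover, so he increases his use of some exhausted resource $j'\in I(U)$, and necessarily $j'\ne j$. Repeating the argument gives an infinite walk $f,j,h,j',\dots$ in $G_U$ that never reverses its last edge. This is impossible in a finite forest.

For $z$ with $\{y\in K_U\mid\Phi_U(y)\le z\}\neq\emptyset$, let $r(z)$ minimize the sum of the components of $\Phi_U$ over this set. The minimizer is unique by strict convexity. It is a Pareto minimizer, so it lies in $E_U$.

By the maximum theorem, $r$ is continuous at every $z$ for which the inequalities $\Phi_U\le z$ can be satisfied strictly. By (7) and compactness, it is also continuous at $\Phi_U(y)$ for $y\in E_U$, where its value is $y$. Fix $y_0\in K_U$ and $z_0>\Phi_U(y_0)$. Then

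$$(y,t)\mapsto r\big((1-t)\Phi_U(y)+tz_0\big)$$

contracts $E_U$, because $(1-t)y+ty_0$ satisfies the inequalities strictly when $t>0$. ∎

**Theorem 2.** *Let $G$ be a forest. Every game on $G$ has the following properties.*

1. *For each $x$, the set $\mathrm{RGNEP}(x)$ is the set of Pareto minimizers of $(\theta^f(x,\cdot))_{f\in F}$ over $K(x)$, and it is contractible.*
2. *For each $x$, the set $\mathrm{RGNEP}(x)$ is the closure of the set of lower-level solutions of (3). Consequently (2) and (3) have the same infimum, and every global solution of (3) yields one of (2).*
3. *In the differentiable case, under the joint Slater condition, (2) and its KKT reformulation have the same infimum. Every global solution of the KKT reformulation yields one of (2).*

*Proof.* The first statement is Lemma 1 with $U=F$.

For the second, let $y(w)$ be the lower-level solution of (3). It is a Pareto minimizer, so it lies in the compact set $E_F$. The theorem of Arrow, Barankin and Blackwell [1] says that every minimal point of a compact convex subset of $\mathbb R^n$ is a limit of minimizers of linear functionals with positive coefficients. Apply it to $\operatorname{conv}\Phi_F(K)$, which lies in $\Phi_F(K)+\mathbb R^n_+$. For $y\in E_F$ we obtain weights $w_k$ with $\Phi_F(y(w_k))\to\Phi_F(y)$. By (7), $y(w_k)\to y$. The statements about (3) follow from the continuity of $\theta^\ell$.

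Under the joint Slater condition, $y(w)$ satisfies the KKT conditions of the weighted program. Dividing the block of the follower $f$ by $w_f$ gives (4). Conversely, (4) implies $(x,y)\in\Gamma$ by convexity. The pairs $(x,y)$ that are feasible for the KKT reformulation therefore form a dense subset of $\Gamma$. ∎

The third statement requires no constraint qualification for the individual problems (1). The next example shows that all three statements fail on every graph that is not a forest.

**Example 3.** Let $G$ contain a cycle $f_1,j_1,\dots,f_m,j_m$, with indices taken modulo $m$. Every follower minimizes $(y^f-\frac12)^2$ over $[-2,2]$, and we write $y_i:=y^{f_i}$. Let $j_i$ impose the constraint

$$y_i^2-y_{i+1}\le0.$$

All other consumptions are zero and all other capacities are one, so the followers outside the cycle choose $\frac12$. The joint Slater condition holds at $y\equiv\frac12$.

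Feasibility forces $0\le y_i\le1$, and $f_i$ chooses from the interval $[y_{i-1}^2,\sqrt{y_{i+1}}]$. If the smallest coordinate lies in $(0,\frac12)$, its owner can increase it. If the largest lies in $(\frac12,1)$, its owner can decrease it. If one coordinate equals $0$, or $1$, then all do. Hence there are exactly three equilibria, in which all $y_i$ equal $0$, $\frac12$ or $1$. Only the middle one is Pareto optimal.

At the first equilibrium, stationarity for $f_i$ reads $-1-\lambda^{f_i}_{j_{i-1}}=0$, so (4) has no solution. For $\theta^\ell=y_1$, problem (2) has value $0$, whereas (3) and the KKT reformulation both attain the value $\frac12$.

Taking the maximum of the $m$ constraints turns them into one jointly convex constraint. Thus the additive form of the shared constraints cannot be dropped from Theorem 2 either.

## 3 Followers whose resource graph has cycles

From now on $G$ contains a cycle. If $C$ is cyclic and $G_C$ is connected, then $G_C$ has at least as many edges as vertices, so $\delta(C)\ge0$. In particular $\delta(G)\ge0$.

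We write $\check H^i$ for Čech cohomology with integer coefficients. On metric spaces it is homotopy invariant and agrees with sheaf cohomology. We use three standard facts [4, 17].

- **(T1)** A closed subset of $\mathbb R^D$ has vanishing reduced cohomology in all degrees $i\ge D$.
- **(T2)** Let $A\to B$ be a continuous map of compact metric spaces with $B\subset\mathbb R^d$. If the cohomology of every fibre vanishes above degree $q$, then that of $A$ vanishes above degree $q+d$. This follows from the Leray spectral sequence.
- **(T3)** A continuous surjection of compact metric spaces with contractible fibres induces an isomorphism in cohomology (Vietoris–Begle).

Our plan is to write $E_U$ as an intersection of $|U|$ closed subsets of a space of dimension $\delta(U)+|U|$, in such a way that each partial intersection is homotopy equivalent to a smaller set $E_V$. The space consists of allocations of the resources, as in the resource-directed parametrization of [14].

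For $\rho\in\Delta^f$, let

$$\sigma^f(\rho):=\rho-g^f(R^f(\rho))\ge0$$

be the part of the allocation that $f$ leaves unused. Extend $\sigma^f$ continuously to $\mathbb R^{N(f)}$ by $\sigma^f(\rho):=\sigma^f(\Pi\rho)$, where $\Pi$ is the Euclidean projection onto $\Delta^f$.

**Lemma 4.** *Let $\rho,\tau\in\mathbb R^{N(f)}$. Suppose that $\tau\ge-\sigma^f(\rho)$, and that $\tau_j=0$ whenever $\sigma^f_j(\rho)=0$. Then $\sigma^f(\rho+\tau)=\sigma^f(\rho)+\tau$. If $\rho\in\Delta^f$, then also $\rho+\tau\in\Delta^f$ and $R^f(\rho+\tau)=R^f(\rho)$.*

*Proof.* First let $\rho\in\Delta^f$. The point $R^f(\rho)$ is feasible for the allocation $\rho+\tau$. If a better point were feasible, a small step towards it would be feasible for $\rho$, because only inactive constraints have changed. This contradiction proves the assertions for $\rho\in\Delta^f$.

For general $\rho$, put $\nu:=\Pi\rho-\rho$, so that $\langle\nu,\rho'-\Pi\rho\rangle\ge0$ for all $\rho'\in\Delta^f$. If $\sigma^f_j(\rho)>0$, then $\Pi\rho\pm\varepsilon e_j\in\Delta^f$ for small $\varepsilon$, and so $\nu_j=0$. Thus $\langle\nu,\tau\rangle=0$. As $\Pi\rho+\tau\in\Delta^f$, it follows that $\Pi(\rho+\tau)=\Pi\rho+\tau$, and the first case applies to $\Pi\rho$. ∎

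For nonempty $U\subset F$, consider the affine space

$$M_U:=\Big\{\rho\in\prod_{f\in U}\mathbb R^{N(f)}\ \Big|\ \sum_{f\in N(j)}\rho^f_j=b_j\quad(\forall j\in I(U))\Big\},$$

which has dimension $\delta(U)+|U|$. For $f\in U$, let $B^f_U$ be the closed set of all $\rho\in M_U$ such that

$$\begin{aligned}&\rho^f\in\Delta^f,\\&\sigma^f_j(\rho^f)=0&&(\forall j\in N(f)\setminus I(U)),\\&\sigma^f_j(\rho^f)\le\sigma^h_j(\rho^h)&&(\forall j\in N(f)\cap I(U),\ \forall h\in N(j)).\end{aligned}$$

**Lemma 5.** *For $\emptyset\ne V\subset U$, the set $\bigcap_{f\in V}B^f_U$ is homotopy equivalent to $E_V$.*

*Proof.* We first show that $Z_U:=\bigcap_{f\in U}B^f_U$ is homeomorphic to $E_U$. Let $\rho\in Z_U$ and put $y^f:=R^f(\rho^f)$. All users of a resource in $I(U)$ leave the same amount of it unused. Hence $y\in K_U$ and

$$\rho^f_j=g^f_j(y^f)+s^U_j(y)/|N(j)|.\tag{8}$$

By Lemma 4, replacing $s^U_j(y)/|N(j)|$ with $s^U_j(y)$ does not change the responses, so $y\in E_U$. Conversely, let $y\in E_U$ and define $\rho$ by (8). Then $R^f(\rho^f)=y^f$, since $y^f$ is feasible for $\rho^f$ and optimal for a larger allocation. Thus $\rho\in Z_U$. The two maps are continuous and inverse to each other.

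Now let $V\ne U$ and $B:=\bigcap_{f\in V}B^f_U$. Let $J_0$ be the set of resources in $I(U)\setminus I(V)$ that have a user in $V$. For each $j\in J_0$, choose a user $h(j)\in U\setminus V$. For $\rho\in B$ put

$$m_j(\rho):=\min_{h\in N(j)}\sigma^h_j(\rho^h).$$

This minimum is attained by every user of $j$ in $V$.

For $t\in[0,1]$, define $\rho_t$ by transferring the amount $t\,m_j(\rho)$ of each $j\in J_0$ from each of its users in $V$ to $h(j)$. If $m_j(\rho)>0$, then every user of $j$ leaves some of it unused. Lemma 4 therefore applies to every follower in $U$, and the unused amounts change exactly by the transfers. In particular, the users of $j$ in $V$ now leave $(1-t)m_j(\rho)$ unused, which is still the minimum. Hence $\rho_t\in B$.

The point $\rho_1$ belongs to $B_0:=\{\rho\in M_U\mid \rho|_V\in Z_V\}$. This set is contained in $B$, and the deformation fixes it. So $B_0$ is a deformation retract of $B$.

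Finally, the restriction $M_U\to M_V$ is affine. It is onto, since every $j\in I(U)\setminus I(V)$ has a user in $U\setminus V$ who can balance its equation. Thus $B_0$ is homeomorphic to the product of $Z_V$ with a Euclidean space. ∎

The next lemma is the Mayer–Vietoris argument that underlies Helly's topological theorem [11, 12].

**Lemma 6.** *Let $B_1,\dots,B_m$, with $m\ge2$, be closed subsets of $\mathbb R^D$, and let $q\ge0$ satisfy $D\le q+m$. Suppose that the intersection of every nonempty proper subfamily has vanishing cohomology above degree $q$. Then the same holds for $B_1\cap\dots\cap B_m$.*

*Proof.* Put $W:=\bigcup_kB_k$. Let $\mathcal C^p$ be the direct sum of the constant sheaves $\mathbb Z$ on the $(p+1)$-fold intersections, extended by zero to $W$. The Mayer–Vietoris complex

$$0\to\mathbb Z_W\to\mathcal C^0\to\dots\to\mathcal C^{m-1}\to0$$

is exact, since each stalk is the augmented cochain complex of a simplex. Let $\mathcal Z^p\subset\mathcal C^p$ be the kernel of the differential. Then $\mathcal Z^0=\mathbb Z_W$ and $\mathcal Z^{m-1}=\mathcal C^{m-1}$.

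For $p\le m-2$ and $i>q$ we have $H^i(\mathcal C^p)=0$. The sequence $0\to\mathcal Z^p\to\mathcal C^p\to\mathcal Z^{p+1}\to0$ then gives an injection $H^i(\mathcal Z^{p+1})\to H^{i+1}(\mathcal Z^p)$. Composing these injections, we embed $\check H^i(\bigcap_kB_k)$ into $\check H^{i+m-1}(W)$. The latter group is zero by (T1), because $i+m-1\ge D$. ∎

**Theorem 7.** *For every game on $G$ and every $x\in X$,*

$$\check H^i(\mathrm{RGNEP}(x))=0\qquad(\forall i>\delta(G)).$$

*If $\Gamma$ is compact, then $\check H^i(\Gamma)=0$ for all $i>\delta(G)+d$.*

*Proof.* We show by induction on $|U|$ that $\check H^i(E_U)=0$ for $i>\delta(G)$. Here $E_\emptyset$ is taken to be a point.

Suppose that a component $G_C$ of $G_U$ is a tree. By (6) and Lemma 1, $E_U$ is homotopy equivalent to $E_{U\setminus C}$, and the induction hypothesis applies.

Otherwise $U$ is cyclic, so $|U|\ge2$ and

$$\dim M_U=\delta(U)+|U|\le\delta(G)+|U|.$$

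By Lemma 5 and the induction hypothesis, the sets $B^f_U$ satisfy the assumptions of Lemma 6 with $q=\delta(G)$. By Lemma 5 again, their intersection has the cohomology of $E_U$. This completes the induction.

Taking $U=F$ gives the first claim. The second follows from (T2) applied to the projection $\Gamma\to X$. ∎

The set $\Gamma$ is compact, for instance, when the $Y^f$ are fixed polytopes, the $g^f_j$ are affine and independent of $x$, and $\theta^f$ and $b$ are continuous. On a forest, a compact $\Gamma$ has the cohomology of a point by Theorem 2 and (T3).

The following example shows that strict convexity is needed in Theorem 7.

**Example 8.** Take Example 3 with two followers and two resources. Add a third follower who chooses $v\in\mathbb R^q$ with $\|v\|\le\frac12$, has a constant criterion, and uses only the first resource. Let the shared constraints be

$$y_1^2+\|v\|^2-y_2\le\tfrac18,\qquad y_2^2-y_1\le0.$$

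The only cyclic set is $F$, so $\delta(G)=0$.

In an equilibrium with $y_1,y_2<\frac12$, each of the first two followers is at the upper end of his feasible interval. These equilibria are therefore given by

$$y_1=y_2^2,\qquad y_2-y_2^4=\|v\|^2-\tfrac18,\qquad 0\le y_2\le\tfrac14.$$

They form an open and closed part of the equilibrium set, homeomorphic to the shell $\{\frac18\le\|v\|^2\le\frac14\}$. The cohomology is thus nonzero in degree $q-1$, and $q$ is arbitrary. The example uses nonlinear consumption. We do not decide whether strict convexity can be relaxed when all consumptions are affine.

We now show that Theorem 7 is exact on every graph. The case $d=0$ below concerns a single equilibrium set.

**Theorem 9.** *Let $G$ contain a cycle and let $d\ge0$. There is a game on $G$ with $X=[-1,1]^d$ and the following properties.*

1. *The sets $Y^f$ are boxes, $g^f_j(y^f)=y^f_j$, and the joint Slater condition holds.*
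2. *Each $\theta^f$ is a polynomial that is strongly convex on $Y^f$, and $x$ enters only the criterion of one follower.*
3. *The set $\Gamma$ is compact and retracts onto a product of spheres of total dimension $\delta(G)+d$.*

*In particular, $\Gamma$ has nonzero reduced cohomology in degree $\delta(G)+d$.*

*Proof.* Choose a cyclic set $U$ with $\delta(U)=\delta(G)$. The letter $C$ ranges over the follower sets of the components of $G_U$, and $C_1$ is one of them. Each follower has one variable $y^f_j$ for each $j\in N(f)$.

*Step 1: an orientation.* In each $G_C$ choose a connected spanning subgraph with exactly one cycle. Orient the cycle cyclically and all other edges towards it. Every vertex then has exactly one outgoing edge. For $f\in C$, let $a(f)\in I(C)$ be the head of the edge leaving $f$. Call a pair $(f,j)$ with $j\in N(f)$ *greedy* if $f\notin U$, or if $f\in U$ and $j\ne a(f)$.

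Every resource belongs to a greedy pair. For $j\in I(U)$, use the edge leaving $j$. For $j\notin I(U)$, any user will do.

*Step 2: linear spaces and polynomials.* Let $u$ denote the vector of all variables of the followers in $C$, with $x$ appended if $C=C_1$. Put $d_{C_1}:=d$ and $d_C:=0$ otherwise. Let $W_C$ be the space of vectors $u$ with $\sum_{f\in N(j)}y^f_j=0$ for all $j\in I(C)$. Its dimension is $\delta(C)+|C|+d_C$. Define $A:W_C\to\mathbb R^C$ by

$$A_f(u):=\sum_{j\in N(f)\cap I(C)}y^f_j.$$

The components of $A(u)$ sum to zero. Moving one unit of $j\in I(C)$ from a user $h$ to a user $f$ changes $A(u)$ by $e_f-e_h$. Since $G_C$ is connected, $A$ maps onto the hyperplane of vectors with zero sum. Fix a linear right inverse $Q$ on this hyperplane whose values have zero $x$-component. The kernel $T_C$ of $A$ has dimension $\delta(C)+d_C+1$.

Let $z(u)$ be obtained from $u$ by deleting the coordinates $y^f_{a(f)}$. On $T_C$ the deleted coordinates are determined by the others, so $\|z(\cdot)\|$ is a norm there. Its unit sphere $S_C$ has dimension $\delta(C)+d_C$.

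Each coordinate of $z$ belongs to a follower, where we assign the coordinates of $x$ to one fixed member of $C_1$. Put

$$\psi_f(u):=\sum_{e\text{ belonging to }f}(3z_e^2-z_e^4)-\frac1{|C|},\qquad \Psi_C(u):=\sum_{f\in C}\psi_f(u)=3\|z\|^2-\sum_ez_e^4-1.$$

There is a constant $\kappa$ such that

$$\|z\|=1\ \Rightarrow\ \Psi_C\ge1,\qquad\qquad \Psi_C\ge0\ \Rightarrow\ \tfrac12\le\|z\|\le\kappa.\tag{9}$$

Here and below, constants are independent of the parameters $L$, $P$ and $\eta\in(0,1]$ that we introduce next.

*Step 3: the game.* Let $Y^f:=[-L,nL]^{N(f)}$ and $b:=0$. The joint Slater condition holds at $y\equiv-L/2$. For $f\in U$ put $\omega_f:=A_f-\eta\psi_f$, where $A_f$ is given by the same formula on all of $Y^f$. For $f\notin U$ put $\omega_f:=0$. Define

$$\theta^f:=\tfrac12\omega_f^2+\tfrac12\sum_{j:\ (f,j)\text{ greedy}}(y^f_j-P)^2.$$

We first choose $L$ large, as required in Steps 4 and 5. We then choose $P$ so that $\partial\theta^f/\partial y^f_j<0$ on $X\times Y^f$ for all greedy pairs and all $\eta\in(0,1]$. Finally we choose $\eta$ small. At $\eta=0$, the Hessian of $\theta^f$ in $y^f$ is constant and positive definite. Hence $\theta^f$ is strongly convex on $Y^f$ for small $\eta$.

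Every feasible vector has $y^f_j\le(n-1)L<nL$. By Step 1, every resource is therefore exhausted in an equilibrium. When all resources are exhausted, the feasible set of $f$ is the box $\{v\mid -L\le v\le y^f\}$. Since $\partial\theta^f/\partial y^f_{a(f)}=\omega_f$, a point $(x,y)\in X\times\prod_fY^f$ belongs to $\Gamma$ if and only if

$$\sum_{f\in N(j)}y^f_j=0\quad(\forall j\in J),\qquad \big[\ \omega_f\le0\ \text{ or }\ y^f_{a(f)}=-L\ \big]\quad(\forall f\in U).\tag{10}$$

In particular, $\Gamma$ is compact.

*Step 4: a map to the spheres.* Let $\Gamma_0$ be the open subset of $\Gamma$ on which $y^f_{a(f)}>-L$ for all $f\in U$. On $\Gamma_0$ we have

$$\omega_f\le0,\qquad\sum_{f\in C}\omega_f=-\eta\Psi_C.$$

Hence $\Psi_C\ge0$ and $-\eta\Psi_C\le\omega_f\le0$. By (9), it follows that $\frac12\le\|z(u)\|\le\kappa$ and $\|A(u)\|\le c\eta$ for a constant $c$.

The coordinates $y^f_{a(f)}$ are thus bounded by a constant on $\Gamma_0$. For large $L$ they are at least $-L+1$ there, so $\Gamma_0$ is also closed in $\Gamma$.

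The vector $p_C(u):=u-QA(u)$ lies in $T_C$ and differs from $u$ by $O(\eta)$. For small $\eta$ it is therefore nonzero on $\Gamma_0$. Normalizing these vectors gives a continuous map $\pi:\Gamma_0\to\prod_CS_C$. We extend it continuously by a constant on $\Gamma\setminus\Gamma_0$.

*Step 5: a right inverse.* For $t\in S_C$, define

$$v_f(t):=\psi_f(t)-\frac{\Psi_C(t)}{|C|}\quad(f\in C),\qquad u(t):=t+\eta\,Qv(t).$$

This makes sense because the $v_f(t)$ sum to zero. We have $p_C(u(t))=t$, and the $x$-component of $u(t)$ lies in $X$. Uniformly in $t$,

$$\omega_f(u(t))=\eta v_f(t)-\eta\psi_f(u(t))=-\eta\,\frac{\Psi_C(t)}{|C|}+O(\eta^2),$$

which is negative for small $\eta$ by (9).

Given one point of each $S_C$, these formulas define $x$ and the variables of all followers in $U$. For each $j\notin I(U)$, let one fixed user outside $U$ take the amount $-\sum_{f\in N(j)\cap U}y^f_j$. Set all remaining variables to zero. Every coordinate is bounded by a constant, so it lies in $(-L,L)$ for large $L$.

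By (10), we have constructed a continuous map $\iota:\prod_CS_C\to\Gamma_0$, and $\pi\circ\iota$ is the identity. By (6), the dimensions of the spheres add up to $\delta(G)+d$. The cohomology of a retract injects into that of the whole space, which gives the last assertion. ∎

Adding $L$ to every variable turns this into a game with nonnegative consumptions and positive capacities.

**Example 10.** We evaluate (5) on three families of graphs.

- If $G$ is a single cycle, then $\delta(G)=0$. The equilibrium set may be disconnected, but it has no cohomology in positive degrees.
- If $n\ge2$ followers all share $k\ge2$ resources, then $F$ is the only cyclic set, and $\delta(G)=nk-n-k$.
- Let $f_1$ and $f_2$ share two resources. Let $f_1$ use $h$ further resources, each shared with a different new follower who uses nothing else. The maximum in (5) is attained at $U=\{f_1,f_2\}$ and equals $h$.

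The last graph has only one cycle, so the number of cycles does not bound the degree. It also shows that the maximum in (5) need not be attained at $U=F$.

Finally, $\delta(G)$ restricts every single-follower reformulation that has no coupling constraints and reproduces the feasible set continuously.

**Corollary 11.** *Let $\Gamma$ be as in Theorem 9. Consider a bilevel program without coupling constraints, with leader's set $X'\subset\mathbb R^{d'}$ and compact feasible set $\Gamma'$. Suppose that its lower-level solution set is nonempty and convex at every point of $X'$. If there are continuous maps $\Gamma\to\Gamma'\to\Gamma$ whose composition is the identity, then $X'$ is not convex and*

$$d'\ge d+\delta(G)+1.$$

*Proof.* By (T3), $\Gamma'$ has the cohomology of the compact set $X'$. The reduced cohomology of $\Gamma$ injects into that of $\Gamma'$, so $X'$ has nonzero reduced cohomology in degree $d+\delta(G)$. Hence $X'$ is not convex, and (T1) gives $d'>d+\delta(G)$. ∎

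In particular, the coupling constraint in the reformulation of [2] cannot be avoided on any graph with a cycle, if one wants a convex leader's set, a convex follower, and a feasible set homeomorphic to $\Gamma$.
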